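# A short proof of consistency for the identifiable community Hawkes model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi and Dai state that the maximum likelihood estimator in their community Hawkes model recovers the labels and parameters as the observation time grows. We give a short pathwise argument that needs neither stationarity nor an ergodic theorem. For a fixed node set, a known number of communities, a compact positive parameter space and subcritical dyads, the estimator converges almost surely to the set of parameters that give the true dyad intensities. It is therefore consistent up to relabelling whenever the true parameter is identifiable. This proviso cannot be dropped: we show that the original linear independence assumption does not imply identifiability, so the original theorem is false as stated. We supply a checkable replacement, which holds for almost every popularity matrix when each community has at least three nodes.

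*Key words and phrases:* Community structure; Hawkes process; Hellinger distance; Identifiability; Strong consistency.

## 1. Introduction

Time-stamped interactions in a network tend to arrive in bursts, and their frequency depends on the groups to which the nodes belong. Arastuie et al. (2020) model both features by placing independent Hawkes processes on the dyads of a block model. Shi and Dai add the node-specific popularities of Sengupta and Chen (2018) and obtain the community heterogeneous Hawkes independent pairs (CHHIP) model. Their Theorem 1 asserts that the maximum likelihood estimator (MLE) is consistent in probability, up to a permutation of the labels.

Consistency proofs for Hawkes processes usually pass through a limit of the normalized log-likelihood. Ogata (1978) obtains this limit from stationarity and ergodicity; see also Puri and Tuan (1986). Clinet and Yoshida (2017) treat exponential kernels through ergodic properties of the intensity. Guo et al. (2018) carry out Ogata's scheme in ten lemmas, starting from a fourth-moment bound. Kwan et al. (2024) extend the ergodic approach to nonstationary processes. Shi and Dai follow Ogata, and they identify the labels by a linear independence condition of Noroozi et al. (2021). This account of their proof is based on their Section 4, as we have not seen their supplement.

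This note makes three contributions. First, we prove consistency under identifiability without showing that the normalized log-likelihood converges. A martingale strong law shows that the number of event-free gaps of a fixed length grows linearly in time. On each gap, linear independence of exponentials separates a wrong intensity from the true one. No moment bound, ergodic theorem or approximation by a stationary likelihood is needed, and the convergence is almost sure.

Second, we show that the original statement cannot be proved as written. For every $K\ge2$, two different partitions into $K$ arbitrarily large communities can satisfy all its assumptions and generate the same law. Our theorem gives the original conclusion at every identifiable parameter. At any other parameter there is a rival with the same law, and no estimator is consistent at both. Finally, we give an explicit sufficient condition for identifiability.

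Several ingredients are borrowed. Hellinger distance and bracketing for counting process likelihoods come from van de Geer (1995), the compactness argument from Wald (1949), and the strong law from Liptser (1980). The ratio condition of Section 4.2 is the detectability condition of Sengupta and Chen (2018), restricted to observed dyads. Park et al. (2024) found the need for three nodes per community in the degree-corrected block model. The simplification comes from using the gap count in place of the ergodic limit.

Sections 2 and 3 set out the notation and the model, Section 4 states the results, and Section 5 discusses their scope. The Supplement at the end contains all proofs.

## 2. Background

### 2.1 Notations

There are $N$ nodes and $K$ communities, both fixed, and $[K]=\{1,\dots,K\}$. A dyad is an unordered pair of distinct nodes. Node $i$ has label $c_i\in[K]$, and a superscript or subscript $0$ marks a true value. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ along a fixed sample path.

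### 2.2 Hawkes process

Let $0<t_1<t_2<\cdots$ be the event times on one dyad, and let $n(t)$ count those in $(0,t]$. For $\eta=(\mu,\alpha,\beta)\in(0,\infty)^3$, the Hawkes intensity and log-likelihood are

$$
f_\eta(t)=\mu+\alpha\sum_{t_s<t}e^{-\beta(t-t_s)},\qquad
L_T(\eta)=\int_0^T\log f_\eta\,dn-\int_0^Tf_\eta\,dt .
$$

Integrating each exponential over its whole half-line gives

$$
\int_0^Tf_\eta\,dt\le\mu T+\frac{\alpha}{\beta}\,n(T).\tag{2.1}
$$

We say that $\eta'$ *dominates* $\eta$ if $\mu'\ge\mu$, $\alpha'\ge\alpha$ and $\beta'\le\beta$. The difference of the two kernels is then nonnegative, so $f_{\eta'}\ge f_\eta$ and, in the same way,

$$
\int_0^T(f_{\eta'}-f_\eta)\,dt\le(\mu'-\mu)T+\Big(\frac{\alpha'}{\beta'}-\frac{\alpha}{\beta}\Big)n(T).\tag{2.2}
$$

## 3. CHHIP model

### 3.1 Definition

Let $\theta=(\lambda,\alpha,\beta)$, where $\lambda$ is an $N\times K$ matrix and $\alpha,\beta$ are symmetric $K\times K$ matrices. The dyads carry independent Hawkes processes with triples

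$$
\eta_{ij}(c,\theta)=(\mu_{ij},\alpha_{c_ic_j},\beta_{c_ic_j}),\qquad \mu_{ij}=\lambda_{ic_j}\lambda_{jc_i}.
$$

The scale of $\lambda$ is fixed by requiring $\Lambda_{ab}=\Lambda_{ba}$, where $\Lambda_{ab}=\sum_{i:c_i=a}\lambda_{ib}$. Let $\mathcal P$ be the set of pairs $(c,\theta)\in[K]^N\times\Theta$ that meet these constraints. It contains the true parameter $(c^0,\theta^0)$, and $K$ is the true number of communities.

The processes may start empty at time $0$, as in the model's definition, or be stationary and observed from time $0$. Our results hold in both cases.

### 3.2 Estimation procedure

The log-likelihood is $\ell_T(c,\theta)=\sum_{j<i}L^{ij}_T(\eta_{ij}(c,\theta))$, where $L^{ij}_T$ uses the events on dyad $\{i,j\}$. This is Shi and Dai's formula (3.2), with the upper limit $s$ in their $A_{ij}(s)$ read as $s-1$, since an event does not excite itself. We consider any estimator in $\mathcal P$ with

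$$
\ell_T(\hat c_T,\hat\theta_T)\ge\ell_T(c^0,\theta^0).\tag{3.1}
$$

Every MLE has this property.

## 4. Theoretical analysis

### 4.1 Consistency of parameter estimation

The assumptions of Shi and Dai are as follows.

**Assumption 1.** All $\lambda^0_{ia}$ are positive, and $0<\alpha^0_{ab}/\beta^0_{ab}<1$ for all $a,b$.

**Assumption 2.** The set $\Theta$ is compact, and all coordinates of its points lie in an interval $[m,M]$ with $m>0$.

**Assumption 3.** For the stationary process, the intensity at time $0$ computed from the infinite past has an integrable bound, locally uniformly in the parameter.

**Assumption 4.** For each $a\in[K]$, the matrix with rows $(\lambda^0_{i1},\dots,\lambda^0_{iK})$, $c_i^0=a$, has rank $K$.

Assumption 3 follows from the first two. The intensity in question is at most $M^2+M\int_{-\infty}^0e^{mv}\,dn(v)$, which has finite mean because a subcritical stationary Hawkes process has a finite rate.

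Write $\eta^0_{ij}=\eta_{ij}(c^0,\theta^0)$ and

$$
\mathcal P_0=\{(c,\theta)\in\mathcal P:\ \eta_{ij}(c,\theta)=\eta^0_{ij}\text{ for every dyad}\}.
$$

All points of $\mathcal P_0$ generate the same law. We call $(c^0,\theta^0)$ *identifiable* if each of them is a relabelling $(\sigma(c^0),\sigma(\theta^0))$ for some permutation $\sigma$ of $[K]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the estimator satisfy (3.1).*

*(i) Almost surely, the distance from $(\hat c_T,\hat\theta_T)$ to $\mathcal P_0$ tends to zero.*

*(ii) If $(c^0,\theta^0)$ is identifiable, then almost surely there are permutations $\sigma_T$ such that*

$$
\hat c_T=\sigma_T(c^0)\ \text{ for all large }T,\qquad \hat\theta_T-\sigma_T(\theta^0)\to0 .
$$

*(iii) Otherwise, there is a point of $\mathcal P_0$ such that no estimator is consistent up to relabelling both there and at $(c^0,\theta^0)$, even in probability.*

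Part (ii) is the conclusion of Shi and Dai's theorem, strengthened to almost sure convergence. The proof is in S1.

### 4.2 Identifiability

Assumption 4 was intended to ensure identifiability, but it does not.

**Proposition 1.** *For every $K\ge2$ and $r\ge1$, there are two parameters that satisfy Assumptions 1–4, have different partitions into $K$ communities of size $Kr$, and generate the same law.*

The example also has equal diagonal entries $\mu_{ii}$, so observing self-loops would not help. After rescaling, it shows that the uniqueness assertion in Lemma 1 of the arXiv version of Noroozi et al. (2021) needs a further hypothesis. The nearest example we know is Example 1 of Yuan et al. (2025), which also repeats a few node types within each community, but concerns eigenvectors.

Small communities cause a separate failure. Suppose community $a$ consists of two nodes $i,j$, which Assumption 4 permits when $K\le2$. Replacing $(\lambda_{ia},\lambda_{ja})$ by $(t\lambda_{ia},\lambda_{ja}/t)$ then changes no intensity. The following condition excludes both failures.

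**Assumption 4′.** Every true community has at least three nodes. For any nodes $i,j$ in different true communities, at least one of the following holds:

(a) the ratios $\mu^0_{ik}/\mu^0_{jk}$, $k\notin\{i,j\}$, take more than $K$ distinct values;

(b) for some $k\notin\{i,j\}$, the dyads $\{i,k\}$ and $\{j,k\}$ have different true pairs $(\alpha,\beta)$.

**Proposition 2.** *(i) Under Assumptions 1, 2 and 4′, the true parameter is identifiable.*

*(ii) Fix $c^0$ with at least three nodes in each community. Then Assumption 4′ holds for Lebesgue-almost every positive $\lambda^0$ in the linear space defined by $\Lambda_{ab}=\Lambda_{ba}$, whatever $\alpha^0$ and $\beta^0$ are.*

Assumption 4 forces each community to have at least $K$ nodes. Theorem 1 and Proposition 2 therefore give the following.

**Corollary 1.** *The conclusion of Theorem 1(ii) holds under Assumptions 1, 2 and 4′. It also holds under the original Assumptions 1–4 for all $\lambda^0$ outside a null set, provided that $K\ge3$ or that each community has at least three nodes.*

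## 5. Discussion

The proof is short because it asks only for a linear lower bound on the likelihood loss, and never for its limit. The ergodic arguments cited in Section 1 yield more in other directions, such as general kernels, mutual excitation and asymptotic normality. Our gap estimate uses the exponential kernel, and we make no claim for growing $N$. Like the original theorem, ours concerns the maximizer of the likelihood. It does not show that the EM algorithm reaches a point satisfying (3.1).

## Supplement

### S1. Proof of Theorem 1

Fix a dyad with true triple $\eta_0=(\mu_0,\alpha_0,\beta_0)$, and write

$$
f_0=f_{\eta_0},\qquad \rho=\frac{\alpha_0}{\beta_0}<1,\qquad \nu=\frac{\mu_0}{1-\rho},\qquad
H_T(\eta)=\int_0^T\big(\sqrt{f_\eta}-\sqrt{f_0}\big)^2dt .
$$

We first let the process start empty, so that $f_0$ is its intensity. The stationary case is treated at the end of this section.

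We use one standard fact about point processes (see Brémaud, 1981). If $g$ is predictable and $E\int_0^\infty g^2f_0\,dt<\infty$, then $\int_0^Tg\,(dn-f_0\,dt)$ is an $L^2$-bounded martingale, and hence converges almost surely.

**Lemma 1.** *Let $h$ be predictable with locally bounded paths. Almost surely,*

$$
\int_0^Th\,(dn-f_0\,dt)=o\Big(T+\int_0^Th^2f_0\,dt\Big).
$$

*Proof.* Put $b(T)=1+T+\int_0^Th^2f_0\,dt$ and $Y(T)=\int_0^T(h/b)(dn-f_0\,dt)$. Since $\int_0^\infty(h/b)^2f_0\,dt\le\int_0^\infty b^{-2}\,db=1$, the process $Y$ converges almost surely. Integration by parts shows that the left side equals $b(T)Y(T)-\int_0^TY\,db$. This is $o(b(T))$, because $Y$ converges and $b$ increases to infinity. ∎

**Lemma 2.** *Almost surely, $\limsup n(T)/T\le\nu$, and $\liminf H_T(\eta)/T>0$ for every $\eta\ne\eta_0$.*

*Proof.* Lemma 1 with $h=1$ and (2.1) give

$$
n(T)\le\mu_0T+\rho\,n(T)+o(T+n(T)).
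$$

This proves the first claim. By (2.1), it follows that $\int_0^Tf_\eta\,dt=O(T)$ for every $\eta$.

Next we count gaps. Let $\delta=1/(2\nu)$, and let $G(T)$ be the number of indices $s$ with $t_s+\delta<t_{s+1}\le T$. Let $h(t)$ be the indicator that $[t-\delta,t)$ contains no event. This process is predictable and vanishes only on the intervals $(t_s,t_s+\delta]$. Lemma 1 and $f_0\ge\mu_0$ give

$$
G(T)+1\ge\int_0^Th\,dn=\int_0^Thf_0\,dt+o(T)\ge\mu_0\{T-\delta n(T)\}-o(T)\ge\frac{\mu_0T}{2}-o(T).
$$

The rest of the proof is deterministic. Fix $\eta\neq\eta_0$. For an index $s$ counted by $G(T)$ and $0<u<\delta$,

$$
(f_\eta-f_0)(t_s+u)=(\mu-\mu_0)+\alpha y\,e^{-\beta u}-\alpha_0y_0\,e^{-\beta_0u},
$$

where $y=\sum_{q\le s}e^{-\beta(t_s-t_q)}\ge1$, and $y_0\ge1$ is the same sum with $\beta_0$. There are two cases.

- If $\beta\ne\beta_0$, the functions $1,e^{-\beta u},e^{-\beta_0u}$ are linearly independent on $(0,\delta)$. The last coefficient has modulus at least $\alpha_0$.
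- If $\beta=\beta_0$, then $y=y_0$. The independent functions $1,e^{-\beta_0u}$ have coefficients $\mu-\mu_0$ and $(\alpha-\alpha_0)y$. One of these has modulus at least $\max(|\mu-\mu_0|,|\alpha-\alpha_0|)>0$.

All norms on a finite-dimensional space are equivalent. In either case, therefore, the displayed function has $L^1(0,\delta)$ norm at least some $\kappa>0$ that depends only on $\eta$ and $\eta_0$. Summing over the disjoint gaps and applying the Cauchy–Schwarz inequality,

$$
\{\kappa G(T)\}^2\le\Big(\int_0^T|f_\eta-f_0|\,dt\Big)^2\le2H_T(\eta)\int_0^T(f_\eta+f_0)\,dt .
$$

Since $\liminf G(T)/T>0$ and the last integral is $O(T)$, the second claim follows. ∎

**Lemma 3.** *Almost surely, for all sequences $T_p\to\infty$ and $\eta_p\to\eta\in(0,\infty)^3$,*

$$
\limsup_{p\to\infty}\frac{L_{T_p}(\eta_p)-L_{T_p}(\eta_0)}{T_p}\le-\frac12\liminf_{T\to\infty}\frac{H_T(\eta)}{T}.
$$

*Proof.* For a rational triple $\eta'\in(0,\infty)^3$, put $h=\sqrt{f_{\eta'}/f_0}-1$. Then

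$$
\int_0^Th^2f_0\,dt=H_T(\eta')\le\int_0^T(f_{\eta'}+f_0)\,dt=O(T).
$$

The inequality $\log x\le2(\sqrt x-1)$ and Lemma 1 give

$$
\begin{aligned}
L_T(\eta')-L_T(\eta_0)&\le2\int_0^Th\,dn-\int_0^T(f_{\eta'}-f_0)\,dt\\
&=2\int_0^Th\,(dn-f_0\,dt)-H_T(\eta')\\
&=-H_T(\eta')+o(T).
\end{aligned}\tag{S1}
$$

Fix a path on which Lemma 2 holds and (S1) holds for all rational $\eta'$. Given the sequences, choose a rational $\eta'$ with $\mu'>\mu$, $\alpha'>\alpha$ and $0<\beta'<\beta$. It dominates $\eta$, and it dominates $\eta_p$ for large $p$. Put $\varepsilon=\mu'-\mu+\nu(\alpha'/\beta'-\alpha/\beta)$. By monotonicity of the logarithm and (2.2),

$$
L_{T_p}(\eta_p)\le L_{T_p}(\eta')+\int_0^{T_p}(f_{\eta'}-f_{\eta_p})\,dt\le L_{T_p}(\eta')+\varepsilon T_p+o(T_p).
$$

Also, since $(\sqrt{f_{\eta'}}-\sqrt{f_\eta})^2\le f_{\eta'}-f_\eta$,

$$
H_T(\eta)\le2H_T(\eta')+2\int_0^T(f_{\eta'}-f_\eta)\,dt\le2H_T(\eta')+2\varepsilon T+o(T).
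$$

Combining these two bounds with (S1), the upper limit in the lemma is at most $2\varepsilon-\frac12\liminf H_T(\eta)/T$. Letting $\eta'\to\eta$ sends $\varepsilon$ to zero. ∎

*Proof of Theorem 1.* Fix a path on which Lemmas 2 and 3 hold for each of the finitely many dyads. Suppose (i) fails on this path. Since $\mathcal P$ is compact, the estimator converges along some $T_p\to\infty$ to a point $(c,\theta)\in\mathcal P\setminus\mathcal P_0$. Each estimated dyad triple then converges to $\eta_{ij}(c,\theta)$.

By Lemma 3, the contribution of each dyad to

$$
T_p^{-1}\{\ell_{T_p}(\hat c_{T_p},\hat\theta_{T_p})-\ell_{T_p}(c^0,\theta^0)\}
$$

has upper limit at most zero. By Lemma 2, this upper limit is negative for a dyad with $\eta_{ij}(c,\theta)\ne\eta^0_{ij}$, and there is at least one such dyad. The sum is thus eventually negative, contradicting (3.1). This proves (i).

Part (ii) follows from (i), because $\mathcal P_0$ then consists of relabellings and the labels are discrete. For (iii), take a point of $\mathcal P_0$ that is not a relabelling of the truth. The two parameters generate the same law, and their sets of relabellings are finite and disjoint. An estimator cannot approach both sets in probability. ∎

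*The stationary case.* Include the events before time $0$ in the filtration, but define $n$, $f_\eta$ and $L_T$ from the observed events as before. The true intensity for $t>0$ is now $f_0(t)+\xi e^{-\beta_0t}$, where $\xi=\alpha_0\int_{-\infty}^0e^{\beta_0v}\,dn(v)$ is almost surely finite. Lemma 1 holds, by the same proof, with this intensity in place of $f_0$.

Returning to $f_0$ changes the two integrals in Lemma 1 by $O(1)$, provided that $\int_0^\infty(|h|+h^2)e^{-\beta_0t}\,dt<\infty$. This holds for the bounded integrands in Lemma 2. It also holds for the integrand in Lemma 3, which is $O(\sqrt t)$ because $f_0\ge\mu_0$ and $f_{\eta'}(t)\le\mu'+\alpha'n(t)=O(t)$. The law of the process entered Lemmas 2 and 3 only through these applications of Lemma 1, so their conclusions are unchanged.

### S2. Proof of Proposition 1

Let $W$ be the $K\times K$ matrix with $2$ on the diagonal and $1$ elsewhere. It is symmetric and invertible, and its column sums equal $K+1$. Take the nodes to be the triples $i=(x,y,z)\in[K]\times[K]\times[r]$, and define

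$$
c_i=x,\quad\lambda_{ik}=W_{yk};\qquad\qquad c'_i=y,\quad\lambda'_{ik}=W_{xk}.
$$

In both parameters, set every $\alpha_{ab}=1$ and $\beta_{ab}=2$. Let $\Theta$ allow each coordinate to range over $[1/2,3]$.

Both parameters have $\Lambda_{ab}=r(K+1)$ for all $a,b$. They satisfy Assumptions 1 and 2, and hence Assumption 3. In either one, the popularity rows within a community are the rows of $W$, each repeated $r$ times, so Assumption 4 holds.

For $i=(x,y,z)$ and $j=(x',y',z')$,

$$
\lambda_{ic_j}\lambda_{jc_i}=W_{yx'}W_{y'x}=W_{xy'}W_{x'y}=\lambda'_{ic'_j}\lambda'_{jc'_i}.
$$

Thus all dyad triples agree, and so do the laws. The partitions differ, since $c$ joins the nodes $(1,1,1)$ and $(1,2,1)$ while $c'$ separates them. ∎

### S3. Proof of Proposition 2

(i) Let $(c,\theta)\in\mathcal P_0$ and suppose that $c_i=c_j$ with $i\neq j$. For $k\notin\{i,j\}$, the dyads $\{i,k\}$ and $\{j,k\}$ have the same excitation parameters, and

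$$
\mu^0_{ik}/\mu^0_{jk}=\lambda_{ic_k}/\lambda_{jc_k}
$$

depends on $k$ only through $c_k$. Both (a) and (b) fail, so $c^0_i=c^0_j$. Hence each class of $c$ lies within a true community. There are at most $K$ classes and exactly $K$ true communities, so the partitions coincide. Relabel so that $c=c^0$.

Every block pair $(a,b)$ contains a dyad, whose triple determines $\alpha_{ab}$ and $\beta_{ab}$. For a node $i$ in community $a$, choose two other nodes $j,k$ in that community. Then $\lambda_{ia}^2=\mu^0_{ij}\mu^0_{ik}/\mu^0_{jk}$. For $b\ne a$, as in Sengupta and Chen (2018),

$$
\sum_{j:c_j=b}\mu^0_{ij}=\lambda_{ib}\Lambda_{ba},\qquad
\sum_{i:c_i=a}\ \sum_{j:c_j=b}\mu^0_{ij}=\Lambda_{ab}\Lambda_{ba}=\Lambda_{ba}^2 .
$$

These equations determine $\Lambda_{ba}>0$ and then $\lambda_{ib}$. The same formulas hold for $\theta^0$, so $\theta=\theta^0$.

(ii) For $K=1$ there is nothing to check. Let $K\ge2$, and take $i,j$ in communities $a\ne b$ and distinct nodes $k,l\notin\{i,j\}$. The polynomial $\mu_{ik}\mu_{jl}-\mu_{il}\mu_{jk}$ in $\lambda$ is nonzero, since $\lambda_{ka}$ occurs in the first monomial only. It is therefore nonzero at some positive $\lambda$.

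Multiply each entry $\lambda_{ve}$ of this matrix by $(\Lambda_{ed}/\Lambda_{de})^{1/2}$, where $d=c^0_v$. This makes $\Lambda$ symmetric and changes no $\mu_{vw}$. The polynomial is thus not identically zero on the constraint space, and it vanishes there only on a null set.

Outside the union of these finitely many null sets, the $N-2$ ratios in (a) are distinct for every such pair $i,j$. Since $N-2\ge3K-2>K$, condition (a) holds. ∎
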